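\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\s{{\mathbb S}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\e{{\epsilon}}
\def\dist{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{examples}[thm]{Examples}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\Large\bf On the geometry of cheap distances:\\[1mm]
false hits and waists of measures}\\[.6cm]
Claude. Autonomous unpublished manuscript\\[.8cm]
\end{center}
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}

\begin{quote}
{\footnotesize\noindent
We ask how many false hits must occur in similarity search when the
distance is replaced by a smaller pseudometric, computed in an arbitrary way
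from $k$ continuous features. We prove that for Gaussian data no such filter
gives fewer false hits on average than the projection on the first $k$
principal components, whatever the query radius $r$. On the sphere we find the
optimum to within one feature. For the majority of queries the answer is
different. If $r$ is small compared with $\sqrt k$, the share of standard Gaussian data
passing a suitable nonlinear filter is at most $\exp(-ck^2/r^2)$, far less than
any projection allows. No filter improves on this exponent by more than a
factor $C\log^2(k/r^2)$.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}

\begin{quote}{\footnotesize
Information retrieval, dimensionality reduction, lower bounds,
concentration of measure, Borsuk--Ulam theorem}
\end{quote}
\vskip .4cm
\hrule
\vskip 1cm

\section{Introduction}
A similarity query is often answered in two stages \cite{FRM,SK}. Every object
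is described by a few features, and these give a cheap lower bound on the true
distance. The objects that the bound fails to exclude are then examined one by one.
At the end of his paper on the dimensionality curse, Pestov \cite{P1} remarked that
cheaper distances tend to be more concentrated, so that the saving might be
illusory. His remark leaves a question which, as far as we know, has not been put:
\begin{quote}\small
Among all cheap distances that depend on $k$ real features, which one produces the
fewest false hits?
\end{quote}

We allow any continuous features and any way of comparing them, provided that the
result obeys the triangle inequality and never exceeds the true distance. Concentration
of measure controls one function at a time, and it is too coarse to single out
an optimum. We use instead the waist phenomenon discovered by Gromov \cite{Gr}.
Roughly speaking, a continuous map from a sphere or a Gaussian space to $\R^k$
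has a fibre whose neighbourhoods are as heavy as those of the central fibre of
a projection.

Our first result concerns the average query. For Gaussian data with any
covariance, and for every $k$ and every radius, the principal components are exactly
optimal (Theorem \ref{mean}). On the sphere an explicit filter with $k+1$ features
is at least as good as every filter with $k$ (Theorem \ref{sphere}). This determines
the exponent of the least possible number of false hits in nearest neighbour search.

Our second result concerns all queries outside a small set, which is the point of view of
\cite{P1}. Here the principal components are far from optimal. For
standard Gaussian data they let through a share of about $(r/\sqrt k)^k$ at small
radii $r$. If the dimension is large, a filter with values in a product of trees lets through only
$\exp(-ck^2/r^2)$ (Example \ref{star}), and it pays for this on rare queries.
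Theorem \ref{typical} shows that, up to a logarithm, nothing can do better.

The closest earlier results are the following. The waist theorems
\cite{Gr,Mem,AK} produce a single query with many candidates, and say nothing
about a random one. For Lipschitz maps to Euclidean space, the Gaussian Poincar\'e
inequality shows that the principal components maximise the mean squared
distance, and there are tail bounds such as those of \cite{Fu}. Pivot
tables are known to degenerate to a linear scan in high dimensions \cite{VP,P2}.
The analogous problem with a budget of bits in place of real features is treated in
\cite{ICW}. The use of antipodal points against nonlinear features goes back to
the worst-case widths of \cite{DHM}.

In the Conclusion we return to Pestov's remark and say what remains open.

\section{Filtered workloads}
As in \cite{P1}, a {\it workload} consists of a metric space $(\Omega,d)$, a
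probability measure $\mu$ on it describing the queries, and a finite dataset $X\subseteq\Omega$. We write
$d_X(x^\ast)$ for the distance from a query point $x^\ast$ to $X$. We assume that
$X$ consists of $N$ independent points with law $\mu$, and that the filter is chosen
before they are drawn.

\begin{defin}
A {\it filter of dimension $k$} is a pseudometric $\rho$ on $\Omega$ such that
\begin{enumerate}
\item $\rho(x,y)\leq d(x,y)$ for all $x,y$;
\item for some continuous {\it feature map} $f\colon\Omega\to\R^k$, one has
$\rho(x,y)=0$ whenever $f(x)=f(y)$.
\end{enumerate}
The filter is {\it normed} if $\rho(x,y)=\Vert f(x)-f(y)\Vert$ for some norm on $\R^k$.
\end{defin}

By the triangle inequality, $\rho(x,y)$ depends only on $f(x)$ and $f(y)$.
Let $B_\rho(x,r)$ denote the closed $\rho$-ball. The {\it candidates} for the range query
of radius $r$ centred at $x^\ast$ are the data points in $B_\rho(x^\ast,r)$.
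We define the {\it pass rate} and the {\it mean pass rate} by
\[p_\rho(x^\ast,r)=\mu(B_\rho(x^\ast,r)),\qquad
\bar p_\rho(r)=\int p_\rho(x^\ast,r)\,d\mu(x^\ast).\]
The expected number of candidates is $N$ times the pass rate. The number of true hits
does not depend on $\rho$, so minimising the pass rate is the same as minimising the
number of false hits.

From now on $1\leq k<n$. The space $\R^n$ carries the Euclidean distance, and
$\gamma$ is the standard Gaussian measure. The sphere $\s^n\subset\R^{n+1}$ carries the geodesic
distance and the uniform measure.

\begin{examples}\label{ex}
(1) For a measure on $\R^n$ with covariance $\Sigma$, the {\it principal filter} is
$\vert\Pi x-\Pi y\vert$, where $\Pi$ is the orthogonal projection on the span of $k$ leading
eigenvectors of $\Sigma$.

(2) A pivot table, $\max_{i\leq k}\vert d(x,a_i)-d(y,a_i)\vert$, is a normed filter.

(3) On $\s^n$, let $\Pi$ be the projection on the first $k$ coordinates and put
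$\hat x=(\Pi x,\vert x-\Pi x\vert)\in\s^k$ (cf. \cite{CVR}). The {\it hemisphere filter} is
the geodesic distance from $\hat x$ to $\hat y$. It is a filter of dimension $k$, with
feature map $\Pi$, because $\langle\hat x,\hat y\rangle\geq\langle x,y\rangle$.

(4) Let the {\it label} $i(x)$ of $x\in\R^m$ be the index of its largest coordinate. Let the
{\it margin} $t(x)$ be the gap between the two largest coordinates, divided by $\sqrt2$.
This is the distance from $x$ to the boundary of the region with label $i(x)$, the quantity used in
generalised hyperplane trees \cite{U}. The {\it star filter} equals
$\vert t(x)-t(y)\vert$ if $i(x)=i(y)$, and $t(x)+t(y)$ otherwise. It is induced by the path
metric of a star with $m$ rays, and it does not exceed $\vert x-y\vert$. Since the star
embeds in the plane, this is a filter of dimension $2$.
\end{examples}

\section{The waist phenomenon}
We need the waist theorems for odd maps. Denote by $\beta_{a,b}$ a random variable with the
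beta distribution of parameters $a,b$. For a uniform point of $\s^{n-1}$, the squared sine
of the distance to an equator of codimension $k$ has the law of $\beta_{k/2,(n-k)/2}$.

\begin{prop}[\cite{AK}, Theorem 4.1]\label{sw}
Let $F\colon\s^{n-1}\to\R^k$ be odd and continuous, and let $0<\phi<\pi/2$. The points within
distance $\phi$ of $F^{-1}(0)$ form a set of measure at least
$\P(\beta_{k/2,(n-k)/2}\leq\sin^2\phi)$. \qed
\end{prop}

Let $\Sigma$ be a positive definite matrix with eigenvalues
$\lambda_1\geq\dots\geq\lambda_n$. Put
\[Q_k=\lambda_1g_1^2+\dots+\lambda_kg_k^2,\]
where the $g_i$ are independent standard normal variables. Call a probability measure
{\it $\Sigma$-concave} if it has a log-concave density, possibly vanishing outside a convex set,
with respect to the Gaussian law $N(0,\Sigma)$. We use two classical facts. Marginals of
log-concave functions are log-concave (Pr\'ekopa \cite{Pr}). Every $\Sigma$-concave measure is the
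image of $N(0,\Sigma)$ under a map that is Lipschitz-1 for the Euclidean distance
(Caffarelli \cite{Ca}).

The next statement combines the methods of Theorems 1.1 and 4.1 of Akopyan and Karasev
\cite{AK}, which follow Gromov's scheme. It is not stated there in the form we need, so we prove it.

\begin{prop}\label{gw}
Let $\nu$ be an even $\Sigma$-concave measure on $\R^n$. Let $F\colon\R^n\to\R^k$ be odd and
continuous, and let $Z=F^{-1}(0)$. Then for every $t>0$,
\[\nu\{u\colon\dist(u,Z)\leq t\}\geq\P(Q_k\leq t^2).\]
\end{prop}

\begin{proof}
By conditioning $\nu$ on larger and larger balls, we may assume that its support $K=-K$ lies in a
ball $B(0,R)$. A {\it body} will mean a compact convex subset $C$ of $K$ with nonempty interior,
and $\nu_C$ will be the normalised restriction of $\nu$ to $C$. Fix $\eta>0$ and $0<\delta<t^2$.

(1) {\it Centres.} The function $\nu_C(B(c,t))$ is continuous in $(C,c)$, where bodies carry the
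Hausdorff metric. It is log-concave in $c$ and vanishes for $\vert c\vert>R+t$. Therefore
$e^{-\eta\vert c\vert^2}\nu_C(B(c,t))$ has a unique point of maximum $c(C)$. This point depends
continuously on $C$, and $c(-C)=-c(C)$.

(2) {\it A partition with all centres in $Z$.} For a unit vector $\theta$, let $C^\theta$ be the
part of $C$ on which $\langle\cdot,\theta\rangle$ is at least the midpoint of its range on $C$.
This is a body depending continuously on $(C,\theta)$.
Let $E_0,\dots,E_m$ be any subspaces of dimension $k+1$. Choose a unit vector
$\theta_\ast\in E_0$, and a unit vector $\theta_w\in E_{\vert w\vert+1}$ for each word $w$ of length
$\vert w\vert<m$ in the signs $\pm$. Put
\[C_\emptyset=K^{\theta_\ast},\qquad C_{w\pm}=(C_w)^{\pm\theta_w}.\]
The {\it leaves} $C_w$, $\vert w\vert=m$, together with their negatives, partition $K$ up to a null set.

The choices form a product $M$ of $2^m$ spheres $\s^k$. Consider the map
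$\Psi\colon M\to(\R^k)^{2^m}$ with components $F(c(C_w))$, $\vert w\vert=m$.
The automorphisms of the binary tree act on $M$: the flip at $w$ negates $\theta_w$ and exchanges the
vectors of the two subtrees below $w$. They permute the components of $\Psi$.
Negating all the vectors at once replaces each $C_w$ by $-C_w$, and hence $\Psi$ by $-\Psi$.
Together these operations form a group $\Gamma$ of order $2^{2^m}$. It acts freely, as one sees by looking at
$\theta_\ast$ and then at a highest flipped node.

Take linear surjections $P_j\colon E_j\to\R^k$. The map with components
\[P_0\theta_\ast+\sum_{j=1}^m w_jP_j\theta_{w_1\dots w_{j-1}},\qquad\vert w\vert=m,\]
is equivariant in the same way as $\Psi$. Since the Haar functions form a basis, it vanishes exactly when each
of the $2^m$ vectors lies in the kernel of its $P_j$. So it has $2^{2^m}$ zeros. They are nondegenerate and
form one orbit. Equivariant maps are sections of a vector bundle of rank $\dim M$ over
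the closed manifold $M/\Gamma$, and we have just seen that its mod $2$ Euler number is $1$.
Hence $\Psi$ has a zero. For that choice of vectors, $c(C)\in Z$ for every leaf $C$.

(3) {\it The leaves can be made thin.} We choose the $E_j$ so that, whatever the vectors, each leaf $C$ satisfies:
\begin{quote}
$(\ast)$ every subspace of dimension $k+1$ contains a direction in which $C$ has width at most $\delta$.
\end{quote}
The width of a body is a $2R$-Lipschitz function of the direction. Let $\Theta$ be a finite
$\delta/(32R)$-net of directions. A cut across a width greater than $\delta/2$ reduces that width by more
than $\delta/4$. It therefore reduces the sum of the widths over $\Theta$ by at least $\delta/8$. So any branch of the
tree contains at most $T=\lceil16R\vert\Theta\vert/\delta\rceil$ such cuts.

Let $\mathcal E$ be a finite family of $(k+1)$-dimensional subspaces whose unit spheres form a
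$\delta/(4R)$-net among all such spheres. Let $E_1,\dots,E_m$ run through $\mathcal E$ exactly $T+1$
times. Then every leaf has width at most $\delta/2$ in some direction of each member of $\mathcal E$,
and $(\ast)$ follows.

(4) {\it The estimate on a leaf.} Let $\xi$ have law $\nu_C$, and let $L$ be spanned by $k$ leading
eigenvectors of its covariance. By $(\ast)$ and the minimax principle, the remaining eigenvalues are at
most $\delta^2$. So the component of $\xi-\E\xi$ orthogonal to $L$ has length at most $\sqrt\delta$ with
probability at least $1-n\delta$.

Let $\Sigma_L$ be the covariance of the orthogonal projection of $N(0,\Sigma)$ to $L$. Its $i$-th
eigenvalue is at most $\lambda_i$. By Pr\'ekopa's theorem the projection of $\nu_C$ to $L$ is
$\Sigma_L$-concave. By Caffarelli's theorem it gives mass at least $\P(Q_k\leq(t-\sqrt\delta)^2)$ to some ball
of radius $t-\sqrt\delta$. Thus some ball of radius $t$ in $\R^n$ has $\nu_C$-measure at least
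$q=\P(Q_k\leq(t-\sqrt\delta)^2)-n\delta$. By the choice of the centre,
\[\nu_C(B(c(C),t))\geq e^{-\eta(R+t)^2}q.\]
Sum over the leaves and their negatives, and let $\delta,\eta\to0$.
\end{proof}

\section{Waists and filtered workloads}
The pass rate involves two points, while the waist theorems involve one. The link is to fix
the midpoint of the pair. The difference of the two feature vectors then becomes an odd map.

\begin{lemma}\label{mid}
Let $\rho$ be a filter of dimension $k$ on $\R^n$, let $v\in\R^n$, and let $u$ be a random vector with
an even $\Sigma$-concave law. Then for every $r>0$,
\[\P\bigl(\rho(v+u,v-u)\leq r\bigr)\geq\P(4Q_k\leq r^2).\]
\end{lemma}

\begin{proof}
The map $F(u)=f(v+u)-f(v-u)$ is odd and continuous. If $F(u')=0$, then $\rho(v+u',v-u')=0$, and so
\[\rho(v+u,v-u)\leq\rho(v+u,v+u')+\rho(v-u',v-u)\leq2\vert u-u'\vert.\]
Apply Prop. \ref{gw} with $t=r/2$.
\end{proof}

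\begin{lemma}\label{smid}
Let $\rho$ be a filter of dimension $k$ on $\s^n$. Let $v\in\s^n$ and $0<\theta<\pi/2$, and let $u$ be a
uniform unit vector orthogonal to $v$. Put $x_\pm=v\cos\theta\pm u\sin\theta$. Then for $0<r<\pi$,
\[\P\bigl(\rho(x_+,x_-)\leq r\bigr)\geq
\P\bigl(\beta_{k/2,(n-k)/2}\sin^2\theta\leq\sin^2(r/2)\bigr).\]
\end{lemma}

\begin{proof}
If $\theta\leq r/2$, both sides equal $1$. Otherwise consider the right spherical triangle with hypotenuse
$\theta$ and one leg $r/2$. Let $\theta'$ be its other leg and $\phi$ the angle opposite to $r/2$, so that
$\sin\theta\sin\phi=\sin(r/2)$. For a unit vector $u'\perp v$ put
$x'_\pm=v\cos\theta'\pm u'\sin\theta'$. The map $F(u')=f(x'_+)-f(x'_-)$ is odd and continuous on a copy of
$\s^{n-1}$. Suppose that $u$ is within the angle $\phi$ of a zero $u'$ of $F$. By the law of cosines,
$d(x_+,x'_+)=d(x_-,x'_-)\leq r/2$, and therefore $\rho(x_+,x_-)\leq r$. Apply Prop. \ref{sw}.
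\end{proof}

The next lemma goes in the opposite direction. It says that in a region where the $\rho$-balls are light,
correlated points are rarely very close. The exponential weights in its proof play the role of the
random partitions in \cite{MN}. The use of hypercontractivity is familiar from lower bounds for near
neighbour search \cite{PTW}.

Let $G,G'$ be independent with law $\gamma$, let $0<b^2\leq1/2$, and put
\begin{equation}\label{pair}
x=\sqrt{1-b^2}\,G+bG',\qquad y=\sqrt{1-b^2}\,G-bG'.
\end{equation}
Both points have law $\gamma$, and their correlation is $c=1-2b^2$. Nelson's inequality \cite{N} states that
$\E\,\psi(x)\psi(y)\leq\Vert\psi\Vert_{1+c}^2$ for every function $\psi\geq0$.

\begin{lemma}\label{light}
Let $\rho$ be a filter on $\R^n$, and let $z_1,\dots,z_J$ satisfy $\gamma(B_\rho(z_j,r))\leq e^{-H}$, where
$H>0$. Put $W=\bigcup_jB_\rho(z_j,r/2)$. If $\omega r/4\geq\log J$ and $0<s\leq r/4$, then
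\[\P\bigl(x\in W,\ \rho(x,y)\leq s\bigr)\leq2\exp(\omega s-b^2H).\]
\end{lemma}

\begin{proof}
Put $w_j(x)=e^{-\omega\rho(x,z_j)}/\sum_ie^{-\omega\rho(x,z_i)}$. Let $\psi_j$ equal $\sqrt{w_j}$ on
$B_\rho(z_j,r)$ and $0$ elsewhere. Then $\sum_j\Vert\psi_j\Vert_2^2\leq1$. By the inequalities of Nelson and H\"older,
\[\E\,\psi_j(x)\psi_j(y)\leq\Vert\psi_j\Vert_2^2\,e^{-H(1-c)/(1+c)}\leq\Vert\psi_j\Vert_2^2\,e^{-b^2H}.\]
Hence $\E\sum_j\psi_j(x)\psi_j(y)\leq e^{-b^2H}$.

Now suppose that $x\in W$ and $\rho(x,y)\leq s$. The indices with $\rho(x,z_j)>3r/4$ contribute at most
$Je^{-3\omega r/4}\leq e^{-\omega r/2}$ to the denominator of $w_j(x)$. The nearest $z_j$ alone contributes at
least as much. So the indices with $\rho(x,z_j)\leq3r/4$ have total weight at least $1/2$. For each of them,
both $x$ and $y$ lie in $B_\rho(z_j,r)$, and $w_j(y)\geq e^{-2\omega s}w_j(x)$. Thus
$\sum_j\psi_j(x)\psi_j(y)\geq e^{-\omega s}/2$, and Markov's inequality finishes the proof.
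\end{proof}

\section{False hits: average and typical}
\begin{thm}\label{mean}
Let $\mu$ be a $\Sigma$-concave measure on $\R^n$. Every filter $\rho$ of dimension $k$ satisfies
\[\bar p_\rho(r)\geq\P(2Q_k\leq r^2)\qquad\text{for all }r>0.\]
If $\mu$ is Gaussian with covariance $\Sigma$, the principal filter gives equality for all $r$.
\end{thm}

\begin{proof}
Let $x,y$ be independent with density $h$. Put $v=(x+y)/2$ and $u=(x-y)/2$. Given $v$, the vector $u$ has
density proportional to $h(v+u)h(v-u)$. This law is even and $(\Sigma/2)$-concave. Apply
Lemma \ref{mid} with $\Sigma/2$ in place of $\Sigma$, and integrate over $v$.
In the Gaussian case, $\vert\Pi(x-y)\vert^2$ has the law of $2Q_k$.
\end{proof}

\begin{thm}\label{sphere}
Let $0<r<\pi$. Every filter $\rho$ of dimension $k$ on $\s^n$, and the hemisphere filter $\sigma$ of
dimension $k+1$, satisfy
\[\bar p_\rho(r)\geq\P\bigl(\beta_{k/2,\,n-k/2}\leq\sin^2(r/2)\bigr)\geq\bar p_\sigma(r).\]
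\end{thm}

\begin{proof}
Two independent uniform points can be written as $v\cos\theta\pm u\sin\theta$. Here $(v,u)$ is a
uniform orthonormal pair independent of $\theta$, and $\sin^2\theta$ has the law of $\beta_{n/2,n/2}$.
The product of independent variables $\beta_{a,b}$ and $\beta_{a+b,c}$ has the law of $\beta_{a,b+c}$.
In particular, $\beta_{k/2,(n-k)/2}\sin^2\theta$ has the law of $\beta_{k/2,n-k/2}$. The first inequality
now follows from Lemma \ref{smid}.

For the second, let $\Pi$ have rank $k+1$. Then
\[\sin^2\bigl(\sigma(x,y)/2\bigr)=\tfrac14\vert\hat x-\hat y\vert^2\geq\vert\Pi u\vert^2\sin^2\theta.\]
The factor $\vert\Pi u\vert^2$ has the law of $\beta_{(k+1)/2,(n-k)/2}$, which is stochastically larger than
$\beta_{k/2,(n-k)/2}$.
\end{proof}

An average can be carried by a few bad queries. For normed filters, discarding those queries gains
little over the rate $(r/\sqrt k)^k$.

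\begin{corol}\label{normed}
Let $\rho$ be a normed filter of dimension $k$ on $(\R^n,\gamma)$, and let $r>0$. For all queries outside a
set of measure at most $2e^{-k}$,
\[p_\rho(x^\ast,r)\geq e^{-k}\bigl(1+16\sqrt k/r\bigr)^{-k}.\]
\end{corol}

\begin{proof}
By Theorem \ref{mean}, $\bar p_\rho(4\sqrt k)\geq\P(\chi^2_k\leq8k)\geq1-e^{-k}$. So some $\rho$-ball of
radius $4\sqrt k$ has measure at least $1-e^{-k}$. By comparison of volumes in $\R^k$, it splits into at most
$(1+16\sqrt k/r)^k$ pieces of $\rho$-diameter at most $r$. The pieces lighter than the stated bound have total
measure at most $e^{-k}$.
\end{proof}

For general filters the bound is much smaller. Example \ref{star} will show that it has to be.

\begin{thm}\label{typical}
Let $\rho$ be a filter of dimension $k$ on $(\R^n,\gamma)$. Let $H\geq e^8k$ and
\[r=32\,\frac k{\sqrt H}\,\log\frac Hk.\]
Then $p_\rho(x^\ast,r)>e^{-H}$ for all queries outside a set of measure at most $3(k/H)^k$.
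\end{thm}

\begin{proof}
For real $\ell\geq8$ put
\[H_\ell=ke^\ell,\qquad r_\ell=32\sqrt k\,\ell e^{-\ell/2},\qquad
D_\ell=\{x\colon p_\rho(x,r_\ell)\leq e^{-H_\ell}\}.\]
We must show that $\gamma(D_\ell)\leq3e^{-k\ell}$. A $\rho$-ball contains the Euclidean ball of the same
radius. So for a fixed $x$, the quantity $-\log p_\rho(x,r_\ell)$ grows at most linearly in $\ell$, and
$x\notin D_\ell$ for all large $\ell$. Thus $D_\ell$ is covered by the sets
$D_{\ell+8j}\setminus D_{\ell+8j+8}$, $j\geq0$. It is therefore enough to prove, for each $\ell\geq8$, that
$A=D_\ell\setminus D_{\ell+8}$ has measure less than $2\eta$, where $\eta=e^{-k\ell}$.

Suppose that $\gamma(A)\geq2\eta$, and write $r=r_\ell$. Choose a maximal set $z_1,\dots,z_J$ of points of $A$
at mutual $\rho$-distances greater than $r/4$. The balls $B_\rho(z_j,r/8)$ are disjoint. Each has measure greater than
$e^{-H_{\ell+8}}$, because $r_{\ell+8}\leq r/8$. So $\log J\leq H_{\ell+8}$. By maximality, the set
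$W=\bigcup_jB_\rho(z_j,r/2)$ contains the Euclidean $(r/4)$-neighbourhood of $A$. Put
\[b^2=4\ell e^{-\ell},\qquad\omega=4H_{\ell+8}/r,\qquad s=k/\omega=re^{-\ell-8}/4,\]
and note that $b^2H_\ell=4k\ell$ and $r/b=16\sqrt{k\ell}$. Let $x,y$ be as in (\ref{pair}). We estimate
$P=\P(x\in W,\ \rho(x,y)\leq s)$ in two ways.

(1) Since $z_j\in D_\ell$, Lemma \ref{light} gives $P\leq2e^{k-4k\ell}$.

(2) Since $\gamma(A)\geq2\eta$, the values of $G$ for which $\P(x\in A\mid G)\geq\eta$ have probability at least
$\eta$. Fix such a value. Gaussian concentration \cite{Mau} says that
$\gamma(S)\,\gamma\{\dist(\cdot,S)\geq a\}\leq e^{-a^2/4}$ for every Borel set $S$. Applied to $G'$ with
$a=r/(4b)=4\sqrt{k\ell}$, it gives
\[\P(x\notin W\mid G)\leq\eta^{-1}e^{-4k\ell}=e^{-3k\ell}.\]
On the other hand, Lemma \ref{mid} with $u=bG'$ shows that $\P(\rho(x,y)\leq s\mid G)$ is at least the
standard Gaussian measure of the ball in $\R^k$ of radius $s/(2b)=2\sqrt{k\ell}\,e^{-\ell-8}$. This ball contains a
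centred cube of side $4\sqrt\ell\,e^{-\ell-8}$, on which the density is at least $4^{-k}$. Hence
\[\P\bigl(\rho(x,y)\leq s\mid G\bigr)\geq e^{-k(\ell+8)}\geq e^{-2k\ell}.\]
It follows that $P\geq\eta\,(e^{-2k\ell}-e^{-3k\ell})\geq e^{-3k\ell}/2$.

The two estimates give $e^{k(\ell-1)}\leq4$, which is false.
\end{proof}

Solving for $H$, we see that for $r\leq\sqrt k/2$ most queries have pass rate at least
$\exp\bigl(-C(k^2/r^2)\log^2(k/r^2)\bigr)$, where $C$ is an absolute constant.

\begin{remark}
Filters pull back under Lipschitz maps. If $(\Omega,\mu)$ is the image of $(\R^n,\gamma)$ under an
$L$-Lipschitz map, then the lower bounds of Theorem \ref{mean} (with $\Sigma=I$), Corollary \ref{normed} and
Theorem \ref{typical} hold on $\Omega$ with all radii multiplied by $L$. This covers the cube $[0,1]^n$ and
the torus $(\R/{\mathbb Z})^n$ with the normalised Euclidean or $l_1$ distance. Applying the normal distribution function
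to each coordinate gives $L=(2\pi n)^{-1/2}$.
\end{remark}

\subsection*{Asymptotic results}
We turn to nearest neighbour queries on $\s^n$, with $N\geq2$. For $\e\geq0$, the candidates for the
$\e$-radius nearest neighbours query of \cite{P1} are the data points with
$\rho(x^\ast,x)\leq(1+\e)d_X(x^\ast)$. For $\e=0$, these are the points examined by the optimal multi-step
algorithm of \cite{SK}.

Since $\rho\leq d$, a given data point $x$ is a candidate if and only if $\rho(x^\ast,x)\leq(1+\e)R$, where $R$
is the distance from $x^\ast$ to the other $N-1$ points. By the homogeneity of the sphere, $R$ is independent of
$(x^\ast,x)$. So the expected number of candidates is
\begin{equation}\label{nn}
N\,\E\,\bar p_\rho\bigl((1+\e)R\bigr).
\end{equation}

\begin{corol}
For all $N$ and $\e$, no filter of dimension $k$ on $\s^n$ has a smaller expected number of candidates than the
hemisphere filter of dimension $k+1$. \qed
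\end{corol}

Now let $\e=0$, $n\to\infty$ and $k/n\to\kappa\in[0,1]$.

\begin{corol}\label{rate}
Let $N=\lceil e^{hn}\rceil$ with $h>0$, and put $\tau=\frac12\bigl(1-\sqrt{1-e^{-2h}}\bigr)$. The infimum
of the expected number of candidates over all filters of dimension $k$ is $e^{n(h-I+o(1))}$. Here $I=0$ if
$\kappa\leq2\tau$, and otherwise
\[I=\frac\kappa2\log\frac{\kappa/2}\tau+\Bigl(1-\frac\kappa2\Bigr)\log\frac{1-\kappa/2}{1-\tau}.\]
In particular, this number is exponentially large for every $\kappa<1$.
\end{corol}

\begin{proof}
A cap of radius $r<\pi/2$ has measure $(\sin r)^{n+o(n)}$. So $R$ tends in probability to
$r_h=\arcsin e^{-h}$, and for each $\delta>0$ the probability that $R>r_h+\delta$ decays faster than any exponential.
Note that $\tau=\sin^2(r_h/2)$. By Stirling's formula and Laplace's method,
$\P(\beta_{k/2,n-k/2}\leq\tau)=e^{-n(I+o(1))}$, and $I$ is continuous in $\tau$. Now use (\ref{nn}), applying
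Theorem \ref{sphere} with $k$ for the lower bound and with $k-1$ for the upper one (which is trivial if $k=1$).
Finally, $I$ increases strictly for $\kappa\geq2\tau$, and it equals $h$ at $\kappa=1$.
\end{proof}

\begin{corol}
If $\log N=o(n)$ and $\kappa<1$, then for every filter the expected proportion of the dataset that must be
examined tends to $1$.
\end{corol}

\begin{proof}
For each $\delta>0$ we have $\P(R<\pi/2-\delta)\to0$, while $\beta_{k/2,n-k/2}$ tends in probability to
$\kappa/2<\sin^2(\pi/4)$.
\end{proof}

\begin{example}\label{star}
We show that Theorem \ref{typical} is sharp up to the value of the constant $32$, and that the word `normed' cannot be
dropped from Corollary \ref{normed}. Let $k=2q$, $m\geq256$ and $n\geq qm$, and put $H=(k/16)\log m$. Take
$q$ disjoint blocks of $m$ coordinates. Let $\rho^2$ be the sum of the squares of the star filters on these
blocks (Example \ref{ex}(4)). Then $\rho$ is a filter of dimension $k$ on $(\R^n,\gamma)$.

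Suppose that a query $x^\ast$ has margin greater than $a$ in at least $q/2$ blocks. A point within $\rho$-distance
$a\sqrt q/2$ of $x^\ast$ can have a different label in at most $q/4$ of those blocks. So it shares the label of
$x^\ast$ in at least $q/4$ blocks. The labels of a random point are independent and uniform, and hence
\begin{equation}\label{few}
p_\rho\bigl(x^\ast,a\sqrt{k/8}\bigr)\leq2^qm^{-q/4}\leq m^{-q/8}=e^{-H}.
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $M_j$ be the maximum of $j$
independent standard normal variables. Let $\Delta=\sqrt2\,t(x^\ast)$ be the gap in one block.

(1) {\it Most queries.} The density of $\Delta$ at $s\geq0$ is $m\,\E\,\varphi(M_{m-1}+s)$. This is at most
\[m\,\E\,\varphi(M_{m-1})+m\,\P(M_{m-1}<0)=\E M_m+m2^{1-m}\leq\sqrt{2\log m}+1,\]
where the equality is an integration by parts. So a margin is at most $a=1/(16\sqrt{\log m})$ with
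probability at most $1/4$. By Hoeffding's inequality, (\ref{few}) applies outside a set of measure $e^{-q/8}$.
Thus all queries outside a set of measure $e^{-k/16}$ satisfy
\[p_\rho\Bigl(x^\ast,\frac k{200\sqrt H}\Bigr)\leq e^{-H}.\]
At the same radius, by Corollary \ref{normed}, every normed filter of dimension $k$ has pass rate at least
$\exp\bigl(-\frac k2\log(H/k)-O(k)\bigr)$ for most queries. This is exponentially larger as soon as $H/k$ exceeds an
absolute constant.

(2) {\it The logarithm.} Assume that $H\geq e^8k$. Put $\lambda=\frac13\log(H/k)$, so that
$1\leq\lambda\leq\log m$, and put $s=\lambda/\sqrt{\log m}$. Define $y\leq\sqrt{2\log m}$ by $1-\Phi(y)=1/m$.
Since $\varphi(z)\leq(z+1)(1-\Phi(z))$ for $z\geq0$,
\[\P(\Delta>s)\geq m\bigl(1-\Phi(y+s)\bigr)\Phi(y)^{m-1}\geq e^{-1-s(y+s+1)}\geq e^{-5\lambda}.\]
So all $q$ margins exceed $a=s/\sqrt2$ on a set of measure at least $(k/H)^{5k/6}$, which is more than
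$3(k/H)^k$. On this set (\ref{few}) holds with the radius $\frac1{48}(k/\sqrt H)\log(H/k)$.
Thus Theorem \ref{typical} becomes false if $32$ is replaced by $1/48$.
\end{example}

\section{Conclusion}
Our results give a precise form to Pestov's remark. For random data on the sphere, giving up any fixed fraction of the
coordinates forces, on average, the examination of almost all of a subexponential dataset, or of exponentially many points of an
exponential one. No choice of nonlinear features avoids this. We have counted only the exact distance
computations; the cost of listing the candidates is a separate matter.

Three gaps remain. On the sphere we have identified the best filter only to within one feature, and we do not know whether
the hemisphere filter is exactly optimal. The logarithm in Theorem \ref{typical} is necessary for an
exceptional set of the stated size, but we do not know whether it is needed for the median query. Finally,
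filters fitted to the particular dataset lie outside our model.

There is also a constructive side, although the constants in Example \ref{star} are too poor for direct use.
For Gaussian data, a designer who cares about total work gains nothing by going beyond the principal components.
One who cares about the response time of most queries can gain an exponential factor, by comparing the features in
a branching metric in place of a norm.

\end{document}
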